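# A balanced state without synaptic scaling in networks of exponential integrate-and-fire neurons with reversal potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrate-and-fire neurons with of order $K$ inputs are analysed for large $K$, with synaptic amplitudes that do not shrink. Synapses are instantaneous, inhibitory conductances are exponentially distributed and excitatory amplitudes are light tailed. The steady-state rate is proved to be $K^{1-\Delta\kappa+o(1)}$, where $\Delta$ is the width of the spike onset and $\kappa$ is an explicit function of the input. Finite, non-zero network rates therefore require an onset of exponential type, and they obey a linear balance equation whose weights are exponential moments of the amplitudes. The state is then constructed in the spiking network itself, for well-mixed wiring with fixed in-degrees and independent exponential latencies. Under an explicit stability condition, a network started nearby stays balanced for a stretched-exponential time, its spike trains become independent Poisson processes and its voltage fluctuations do not vanish. The results cover the exponential integrate-and-fire model when the excitatory reversal potential is infinite or grows sufficiently fast on the scale $\log K$. They also cover a variant in which both reversal potentials are finite and fixed.

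## I. Introduction

Cortical neurons fire slowly and irregularly although each has thousands of active inputs [1]. The standard explanation is the balanced state of van Vreeswijk and Sompolinsky [2]. With $K$ current-based synapses of size $1/\sqrt K$, the population rates adjust until mean excitation and inhibition cancel, and the remaining fluctuations drive firing.

At the level of the synapse, reversal potentials upset this picture. Intense input shortens the integration time of the membrane [3], and the voltage variance under asynchronous input becomes proportional to the size of one synapse. Sanzeni, Histed and Brunel [4] found, using a diffusion approximation for leaky integrate-and-fire (LIF) neurons, that irregular firing is recovered for synapses of size $1/\log K$. Spikes are then escapes whose rarity compensates for the fast membrane. Any scaling that sends the amplitudes to zero also sends the voltage variance to zero, and correlated input has been proposed as the source of the observed variability [5,6].

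At the level of the membrane, the spike-generating current is well described by an exponential of the voltage, which gives the exponential integrate-and-fire (EIF) model [7,8]. Platkiewicz and Brette [9] noted that such a current makes the effective threshold rise with the logarithm of the total conductance. Building on the shot-noise theory of the LIF model [10], Richardson showed that the high-frequency response of the EIF model changes form when the mean excitatory amplitude exceeds the spike sharpness $\delta_{\rm T}$ [11]. He then added reversal potentials [12], with conductance-based balanced networks as one motivation. The rate under combined excitation and inhibition was obtained there numerically, and its analytical form was left open.

Here it is shown that the ingredients of reference [12] produce a balanced state with no scaling of the synaptic amplitudes. Pulses of fixed size give the voltage an exponential tail $e^{-\kappa v}$, which is sampled of order $K$ times per unit time. The effective threshold lies near $\delta_{\rm T}\log K$. The rate is therefore about $K^{1-\kappa\delta_{\rm T}}$, and recurrent feedback sets $\kappa=1/\delta_{\rm T}$. The compensation of speed by rarity is the idea of reference [4], and the moving threshold is that of reference [9]. The new results are the balance law that follows from combining them at finite amplitude, and a proof that a recurrent spiking network realises it.

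The neuron is defined in Section II and its rate is found in Section III. The balance equation is derived in Section IV. Section V treats the full network, without a diffusion approximation and without assuming that recurrent input is Poissonian.

## II. Dynamics of a neuron

Between synaptic pulses the voltage obeys $dv/dt=f(v)$. Excitatory and inhibitory pulses act, as in reference [12], by

$$
v\mapsto \epsilon_{\rm e}-(\epsilon_{\rm e}-v)e^{-A/\epsilon_{\rm e}}
\qquad\text{and}\qquad
v\mapsto \epsilon_{\rm i}+(v-\epsilon_{\rm i})e^{-h}. \tag{1}
$$

The inhibitory reversal potential $\epsilon_{\rm i}<0$ is fixed. The excitatory one, $\epsilon_{\rm e}>0$, is either fixed or tends to infinity with $K$. The value $\epsilon_{\rm e}=\infty$ is allowed and gives $v\mapsto v+A$. A spike is registered when $v$ reaches $\epsilon_{\rm e}$, and $v$ is then reset to a fixed $v_{\rm re}\in(\epsilon_{\rm i},\epsilon_{\rm e})$. There is no refractory period.

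Amplitudes are drawn independently for each pulse, from distributions that do not depend on $K$. The conductance $h$ is exponential with mean $1/\beta_{\rm i}$. There may be finitely many excitatory types $b$, with amplitudes $A_b>0$. For each, the set of $\theta$ with $\mathbb E e^{\theta A_b}<\infty$ is assumed to be open. This includes exponential, gamma and all bounded distributions.

### A coordinate in which excitation is additive

Let

$$
z=-\epsilon_{\rm e}\log(1-v/\epsilon_{\rm e}),\qquad \frac{dz}{dt}=F(z)=\frac{f(v)}{1-v/\epsilon_{\rm e}},
$$

with $z=v$ if $\epsilon_{\rm e}=\infty$. An excitatory pulse adds $A$ to $z$, and a spike occurs at $z=\infty$. An inhibitory pulse takes $z$ to a point $z'$ with

$$
\epsilon_{\rm i}<z'\le \min(z,e^{-h}z). \tag{2}
$$

This holds because the new voltage is at most $e^{-h}v$, while $z(v)$ is increasing and convex with $z(0)=0$ and $z(v)\ge v$.

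The function $F$ is continuously differentiable and may depend on $K$. It is assumed to be bounded on bounded sets, uniformly in $K$. It is positive at $z(\epsilon_{\rm i})$ and on $[z_0,\infty)$, for a fixed $z_0>\max(0,z_{\rm re})$. The escape time $\mathcal T(z)=\int_z^\infty dy/F(y)$ is finite for $z\ge z_0$.

### Width of the spike onset

Write $L=\log K$. The neuron is said to have *onset width* $\Delta\in[0,\infty]$ if, as $K\to\infty$,

$$
\sup_{z\le\Delta' L}|F(z)|=o(K)\ \text{ for } 0<\Delta'<\Delta,
\qquad
K\,\mathcal T(\Delta''L)\to0\ \text{ for }\Delta''>\Delta. \tag{3}
$$

So $\Delta L$ is the level at which the intrinsic current overtakes input arriving at a rate of order $K$. A quadratic current with $\epsilon_{\rm e}=\infty$ has $\Delta=\infty$, and a current growing like $e^{v^2}$ has $\Delta=0$. The onset is of *exponential type* if $0<\Delta<\infty$. There are three main examples.

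*(a) EIF model with $\epsilon_{\rm e}=\infty$.* For

$$
\tau_{\rm m} f(v)=\delta_{\rm T}e^{(v-v_{\rm T})/\delta_{\rm T}}-v \tag{4}
$$

the width is $\Delta=\delta_{\rm T}$.

*(b) EIF model with a distant $\epsilon_{\rm e}$.* Suppose that $\delta_{\rm T}L/\epsilon_{\rm e}\to\lambda\in[0,1)$. For $z=O(L)$ the factor $1/(1-v/\epsilon_{\rm e})$ is bounded. The crossover in Eq. (3) is therefore at $v\sim\delta_{\rm T}L$, which gives $\Delta=-\delta_{\rm T}\log(1-\lambda)/\lambda$, read as $\delta_{\rm T}$ when $\lambda=0$. In this example the amplitude $A$ is held fixed, while the conductance $A/\epsilon_{\rm e}$ decreases. The values $\delta_{\rm T}=1$ mV and $\epsilon_{\rm e}=60$ mV of reference [12] give $\lambda\simeq0.15$ at $K=10^4$.

*(c) Both reversal potentials finite and fixed.* For $v_{\rm T}<\epsilon_{\rm e}$, replace the exponential in Eq. (4) by

$$
\left(\frac{\epsilon_{\rm e}-v_{\rm T}}{\epsilon_{\rm e}-v}\right)^{\zeta},\qquad \zeta=\frac{\epsilon_{\rm e}-v_{\rm T}}{\delta_{\rm T}},
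$$

which has the same value and slope at $v_{\rm T}$. Then $F$ grows like $e^{(\zeta+1)z/\epsilon_{\rm e}}$, so $\Delta=\epsilon_{\rm e}/(\zeta+1)$.

In examples (a) and (c), no parameter of the neuron or of its synapses depends on $K$.

## III. Steady-state rate

Let the pulses arrive as independent Poisson processes of rates $KR_b$, where $b$ runs over the excitatory types and the inhibitory type i. The steady-state rate $\Phi(R)$ is the reciprocal of the mean interspike interval. Define

$$
\Psi_R(\theta)=\sum_{b\ \rm exc}R_b\left(\mathbb E e^{\theta A_b}-1\right)-R_{\rm i}.
$$

For $\theta\ge0$ this function increases from $-R_{\rm i}$ to infinity. It has a unique positive zero $\kappa(R)$, which is smooth in $R$.

**Theorem 1.** *Let the neuron have onset width $\Delta\in[0,\infty]$. Uniformly on compact sets of positive rate vectors,*

$$
\frac{\log\Phi(R)}{\log K}\longrightarrow 1-\Delta\kappa(R). \tag{5}
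$$

*If $0<\Delta<\infty$, then $\Phi$ is smooth in $R$ and the gradients in Eq. (5) also converge uniformly.*

Throughout, $K$ is large and $c,C$ are positive constants that may change from line to line. They do not depend on $K$, or on $R$ within the compact set considered. In this section and in Appendix A, time is measured in units of $1/K$. The generator between spikes is then

$$
\mathcal L_R\,\varphi=\frac FK\varphi'+\sum_bR_b(P_b\varphi-\varphi),
$$

where $P_b\varphi(z)$ is the mean of $\varphi$ after a pulse of type $b$.

*Upper bound.* Let $0<\theta<\min\kappa$, let $0<\Delta'<\Delta$ and put $z_1=\Delta'L$. Then

$$
e^{-\theta z}\mathcal L_Re^{\theta z}=\theta F/K+\Psi_R(\theta)+R_{\rm i}\,\mathbb Ee^{\theta(z'-z)} .
$$

The first term is $o(1)$ for $z\le z_1$, and the second is below a negative constant. By Eq. (2), the third is bounded and tends to zero as $z\to\infty$, uniformly in $K$. Hence

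$$
\mathcal L_Re^{\theta z}\le-ce^{\theta z}+C\qquad(z\le z_1). \tag{6}
$$

Let $T_1$ be the first time that $z\ge z_1$. Starting from reset, Dynkin's formula gives $e^{\theta z_1}\le C+C\,\mathbb ET_1$. Since $T_1$ precedes the spike,

$$
\Phi\le CK^{1-\theta\Delta'} . \tag{7}
$$

By covering the compact set with small neighbourhoods, $\theta$ can be taken arbitrarily close to $\kappa(R)$. This gives the upper bound for $\Delta>0$. For $\Delta=0$ it is enough that $\Phi\le CK$. This holds because, with probability at least $c$, the unit of time after a reset contains no pulse and therefore no spike.

*Lower bound.* Let $\Delta<\Delta_1<\Delta_2$ and put $t=(\Delta_1+\Delta_2)L/[2\Psi_R'(\kappa)]$. Let $X$ be the sum of the excitatory amplitudes received by time $t$, so that $\mathbb Ee^{\kappa X}=e^{R_{\rm i}t}$. Under the law tilted by $e^{\kappa X-R_{\rm i}t}$, the variable $X$ has mean $(\Delta_1+\Delta_2)L/2$ and variance $O(L)$. Chebyshev's inequality then gives

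$$
\mathbb P(\Delta_1L\le X\le\Delta_2L)\ge\tfrac12e^{R_{\rm i}t}K^{-\kappa\Delta_2}.
$$

Independently, with probability $e^{-R_{\rm i}(t+1)}$, no inhibitory pulse arrives by time $t+1$.

Suppose both events occur. Because $F\ge-C$, the neuron either has spiked by time $t$ or has $z(t)\ge\Delta_1L-C$. By Eq. (3) it spikes before time $t+1$. From any initial voltage, a spike therefore occurs within time $CL$ with probability at least $cK^{-\kappa\Delta_2}$. The mean time to the next spike is at most $CLK^{\kappa\Delta_2}$, and letting $\Delta_2\downarrow\Delta$ proves Eq. (5).

The convergence of the gradients is proved in Appendix A. ∎

A fixed hard threshold below $\epsilon_{\rm e}$, as in the LIF model, behaves like the case $\Delta=0$. A bounded run of excitatory pulses fires the neuron, so $\Phi\ge cK$ for every fixed ratio of inhibition to excitation.

## IV. Population balance

Consider populations $a=1,\dots,p$. Each is excitatory or inhibitory, and at least one is inhibitory. Each has its own neuronal parameters and onset width $\Delta_a$. An external excitatory source, labelled $0$, has a fixed rate $r_0>0$.

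A neuron in population $a$ has $K_{ab}=c_{ab}K$ inputs from population $b$, with $c_{ab}>0$ fixed. Its excitatory amplitudes are $A_{ab}$, and all its inhibitory conductances share one exponential distribution. Let $\Phi_a(s)$ and $\kappa_a(s)$ be the quantities of Section III when the presynaptic rates are $s=(s_1,\dots,s_p)$ and $s_0=r_0$. Self-consistent rates satisfy

$$
s_a=\Phi_a(s),\qquad a=1,\dots,p. \tag{8}
$$

For $0<\Delta_a<\infty$, define the weights

$$
W_{ab}=\begin{cases}c_{ab}\left(\mathbb Ee^{A_{ab}/\Delta_a}-1\right)& b\text{ excitatory or external},\\[1mm] -c_{ab}& b\text{ inhibitory}.\end{cases}
$$

**Theorem 2.** *(i) Suppose that solutions of Eq. (8) converge, along a sequence $K\to\infty$, to a vector $r$ with finite positive entries. Then every onset is of exponential type, every $W_{ab}$ is finite, and*

$$
\sum_{b=1}^pW_{ab}\,r_b+W_{a0}\,r_0=0,\qquad a=1,\dots,p. \tag{9}
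$$

*(ii) Conversely, let the onsets be of exponential type and the weights finite. Suppose that $W=(W_{ab})_{a,b\ge1}$ is invertible and that the solution $r$ of Eq. (9) is positive. Then, for large $K$, Eq. (8) has exactly one solution $r^K$ in a fixed neighbourhood of $r$, and $r^K\to r$.*

*Proof.* In (i), $L^{-1}\log\Phi_a\to0$ along the solutions, so Theorem 1 gives $\Delta_a\kappa_a(r)=1$. It follows that $0<\Delta_a<\infty$ and that $\Psi$ vanishes at $1/\Delta_a$, which is Eq. (9).

For (ii), the functions $g_a^K(s)=L^{-1}\log[\Phi_a(s)/s_a]$ converge in $C^1$ near $r$ to $g_a=1-\Delta_a\kappa_a$. Here $g(r)=0$, and implicit differentiation of $\Psi(\kappa)=0$ gives

$$
\frac{\partial g_a}{\partial s_b}(r)=\frac{W_{ab}}{\chi_a},\qquad
\chi_a=\sum_{b\ \rm exc}c_{ab}r_b\,\mathbb E\!\left[\frac{A_{ab}}{\Delta_a}e^{A_{ab}/\Delta_a}\right], \tag{10}
$$

where the sum includes $b=0$. This Jacobian is invertible. On every sufficiently small closed ball about $r$, the map $s\mapsto s-g'(r)^{-1}g^K(s)$ is therefore a contraction of the ball into itself for large $K$. ∎

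### Interpretation

Equation (9) says that at high voltages the pulses leave the mean of $e^{z/\Delta}$ unchanged. In example (a) this quantity is proportional to the spike-generating current. An excitatory pulse multiplies it by $e^{A/\Delta}$, whereas an inhibitory pulse, acting through a large driving force, removes almost all of it. The network thus balances the spike-generating current.

*Exponential amplitudes.* Suppose that all excitatory amplitudes onto a neuron are exponential with mean $\bar A$. Balance then requires $\bar A<\Delta$ and reads

$$
\frac{R_{\rm i}}{R_{\rm e}+R_{\rm i}}=\frac{\bar A}{\Delta}, \tag{11}
$$

where $R_{\rm e}$ is the total excitatory rate. In example (a), the weight per excitatory input is $\bar A/(\delta_{\rm T}-\bar A)$. This is the coefficient of the $1/\omega$ response found for additive shot noise in references [11,12]. The boundary $\bar A=\delta_{\rm T}$, at which that response changes form, is also the boundary for the existence of the balanced state.

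*Two populations.* For one excitatory and one inhibitory population, Eq. (9) has a positive solution with $\det W>0$ whenever

$$
\frac{W_{E0}}{W_{I0}}>\frac{c_{EI}}{c_{II}}>\frac{W_{EE}}{W_{IE}}. \tag{12}
$$

These are the inequalities of reference [2] with the new weights. They describe an open set of parameters, on which the limiting rates are proportional to $r_0$.

## V. Network dynamics

Equation (8) presupposes stationary Poissonian input. That assumption is now removed for the recurrent connections.

*Wiring.* The network has at most $K^q$ neurons, for a fixed $q\ge1$, and the $K_{ab}$ are integers. Neuron $j$ in population $a$ has a set $G_{jb}$ of exactly $K_{ab}$ presynaptic neurons in population $b\ge1$. For a vector $x$ indexed by population $b$, let $(\mathsf A_{ab}x)_j$ be its average over $G_{jb}$, let $\bar x$ be its mean and let $\|x\|$ be its root mean square. The wiring is *well mixed* if, for a fixed $\gamma>0$,

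$$
\|\mathsf A_{ab}x-\bar x\|\le K^{-\gamma}\|x\|\qquad\text{for all }a,b,x. \tag{13}
$$

All-to-all wiring satisfies this trivially. Sparse random wiring between populations of comparable size satisfies it with probability tending to one (Appendix B).

*Transmission.* A spike in population $b$ launches one pulse at each outgoing synapse. Each pulse arrives after an independent exponential latency of fixed mean $\tau_b$. External pulses form independent Poisson processes of rate $K_{a0}r_0$.

Let $s_{jb}(t)$ be the number of pulses in transit from population $b$ to neuron $j$, divided by $K_{ab}\tau_b$. These pulses arrive with intensity $K_{ab}s_{jb}$. So $s_j=(s_{j1},\dots,s_{jp})$ is the vector of presynaptic rates seen by neuron $j$.

**Theorem 3.** *Assume the hypotheses of Theorem 2(ii) and well-mixed wiring. Suppose that all eigenvalues of*

$$
B_{ab}=\frac{r_aW_{ab}}{\tau_a\chi_a}
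$$

*have negative real part. Then there are constants $\rho,\eta,c,C>0$ for which the following holds. Let the $z_j(0)$ lie below a fixed bound, and let $|s_j(0)-x|\le K^{-2/5}$ for all $j$, where $|x-r^K|\le\rho/L$.*

*(i) For large $K$, with probability at least $1-\exp(-K^\eta)$,*

$$
\max_j|s_j(t)-r^K|\le \frac CL\,e^{-cLt}+K^{-1/3}\qquad\text{for all }t\le\exp(K^\eta).
$$

*(ii) The spike trains of any fixed number of neurons, taken from given populations, converge in distribution on $(0,\infty)$ to independent Poisson processes with the rates $r_a$ of Eq. (9).*

*(iii) At each fixed $t>0$, their voltages converge in distribution to independent non-constant variables. Each has the stationary law of the jump process (1), with $f=0$, input rates $c_{ab}r_b$ and the limiting value of $\epsilon_{\rm e}$.*

The stability condition always holds for a single inhibitory population. For two populations satisfying Eq. (12) it is $r_EW_{EE}/(\tau_E\chi_E)<r_Ic_{II}/(\tau_I\chi_I)$, so it holds when inhibition is fast enough. The gain of the neurons is of order $L$, so the allowed initial conditions correspond to an order-one range of firing rates.

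The proof uses the following single-neuron lemma, which is established in Appendix A.

**Lemma.** *Let $0<\Delta'<\Delta<\infty$, let $\mathcal R$ be a compact set of positive rate vectors, and let $0<\theta<\min_{\mathcal R}\kappa$. Put $\eta=1-\theta\Delta'$. There are functions $U(z)\in(0,1]$ and $D_R(z)$, for $R\in\mathcal R$, with the following properties.*

*(a) $\mathcal L_RU\le-cU+CK^{\eta-1}$ and $P_bU\le CU$. Also, $U\le CK^{\eta-1}$ on each bounded set, and $U$ decreases at a reset.*

*(b) $|D_R|\le CU$. If pulses arrive with predictable intensities $KR_b(t)$, where $R(t)\in\mathcal R$, then in physical time the spike count $N$ satisfies*

$$
d\,[N+D_R(z)]=\Phi(R)\,dt+K\sum_b\,(R_b(t)-R_b)(P_bD_R-D_R)(z)\,dt+dM. \tag{14}
$$

*The martingale $M$ is a compensated sum of jumps at pulse arrivals. Its jumps are at most $C$ in size, and $d\langle M\rangle\le CK\,U(z)\,dt$.*

The continuous-time Freedman inequality [13] is also needed. For a martingale started at zero with jumps bounded by $C$, it states that

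$$
\mathbb P\Big(\sup_{u\le t}|M_u|\ge x,\ \langle M\rangle_t\le y\Big)\le2\exp\left(-\frac{x^2}{2(y+Cx)}\right). \tag{15}
$$

### Persistence of the balanced state

Fix an integer $\nu\ge q/(2\gamma)$ and set $\eta=1/[40(\nu+1)]$, so that $2\eta<\gamma$. For each population, choose $\theta_a<1/\Delta_a$ and $\Delta_a'<\Delta_a$ with $\theta_a\Delta'_a=1-\eta$. Choose a closed ball $\Omega$ of positive vectors, centred at $r$, on which $\kappa_a>\theta_a$ for all $a$. The Lemma applies on $\Omega$. By Eq. (7) and Theorem 1,

$$
\Phi_a\le CK^\eta,\qquad|\nabla\Phi_a|\le\Lambda:=K^{2\eta}\qquad\text{on }\Omega .
$$

Divide time into windows with endpoints $t_k=kK^{-1/2}$, and put $T=\exp(K^\eta)$. Let $\sigma$ be the first time at which one of the following occurs:

1. some $s_j$ leaves the interior of $\Omega$;
2. some $j$ has $|s_j(t)-s_j(t_k)|\ge K^{-2/5}$, where $t\in(t_k,t_{k+1}]$;
3. $t=T$.

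Intensities are bounded before $\sigma$, so the process is well defined up to that time. The estimates below hold on the closed interval $[0,\sigma]$. They will show that $\sigma=T$ with high probability.

*Step 1: few neurons are close to spiking.* For one presynaptic set $G=G_{jb}$, let $Y=\sum_{l\in G}U(z_l)$. Pulses arrive one at a time. A pulse to neuron $l$ changes $Y$ by at most one, and the mean square change is at most $CU(z_l)$. Resets lower $Y$.

Use part (a) of the Lemma and the bound $e^x-1\le x+x^2$ for $|x|\le1$. For a small fixed $\alpha>0$, the drift of $e^{\alpha Y}$ is at most

$$
Ke^{\alpha Y}\left[\alpha(CK^\eta-cY)+C\alpha^2Y\right]
\le K\alpha e^{\alpha Y}\left[CK^\eta-\tfrac c2Y\right]\le\exp(CK^\eta).
$$

Since $Y(0)\le CK^\eta$, optional stopping shows that

$$
Y\le K^{2\eta}\quad\text{on }[0,\sigma], \tag{16}
$$

except with probability at most $(1+T)\exp(CK^\eta-\alpha K^{2\eta})$.

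*Step 2: spike counts follow the steady-state rate.* Write $\phi_l(t)=\Phi_b(s_l(t))$ for a neuron $l$ in population $b$. Counting the pulses in transit gives

$$
K_{ab}\tau_b\,ds_{jb}=\sum_{l\in G}dN_l-K_{ab}s_{jb}\,dt-dM',
$$

where $M'$ is the compensated arrival process. Define the error $e_{jb}$ by

$$
\tau_b\,ds_{jb}=\left[-s_{jb}+(\mathsf A_{ab}\phi)_j\right]dt+de_{jb}. \tag{17}
$$

In each window, apply Eq. (14) to every $l\in G$, with $R$ frozen at the value given by $s_l(t_k)$. On the event (16), the increment of $K_{ab}e_{jb}$ over an interval $(t,t']$ of length at most one has three parts.

- The boundary values of $D_R$ contribute at most $CK^{2\eta}$ per window, and so at most $CK^{1/2+2\eta}$ in all.
- The second term on the right of Eq. (14) contributes at most $CK^{3/5+2\eta}(t'-t)$. So does the replacement of $\phi_l(t_k)$ by $\phi_l$ at the current time.
- The martingales have bounded jumps, and their predictable variation grows at a rate of at most $CK^{1+2\eta}$. By Eq. (15), their oscillation over a given unit interval is at most $CK^{1/2+2\eta}$, except with probability $C\exp(-cK^{2\eta})$.

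There are at most $pK^q$ sets $G$ and $T+1$ unit intervals with integer endpoints. Outside an event of probability at most $\exp(-K^\eta)$, therefore,

$$
|e_{jb}(t')-e_{jb}(t)|\le CK^{2\eta}\left[K^{-1/2}+K^{-2/5}(t'-t)\right] \tag{18}
$$

for all $j,b$ and all $t<t'\le\min(t+1,\sigma)$. The rest of the proof of (i) is deterministic.

By Eqs. (17) and (18), $s_j$ changes by at most $CK^{2\eta-1/2}$ within a window. This rules out the second way of stopping.

*Step 3: all neurons see the same rates.* Define $\hat s$ by

$$
\tau_b\,\frac{d\hat s_b}{dt}=-\hat s_b+\bar\phi_b,\qquad \hat s(0)=x,
$$

where $\bar\phi_b$ is the mean of $\phi$ over population $b$. Extend $\Phi_b$ outside $\Omega$ by projecting its argument onto $\Omega$, which preserves the Lipschitz constant $\Lambda$. Put $d_j=s_j-\hat s$ and $\psi_l=\phi_l-\Phi_b(\hat s)$, so that $|\psi_l|\le\Lambda|d_l|$.

Solve Eq. (17), and integrate the error term by parts on successive unit intervals. This gives

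$$
d_{jb}(t)=O(E)+\int_0^te^{-(t-u)/\tau_b}\left[(\mathsf A_{ab}\psi)_j-\bar\psi_b\right]\frac{du}{\tau_b},\qquad E=K^{2\eta-2/5}. \tag{19}
$$

Let $d_*$ be the supremum, over populations and times up to $\sigma$, of the root mean square of $|d_j|$. Equations (13) and (19) give $d_*\le CE+C\Lambda K^{-\gamma}d_*$. Hence $d_*\le CE$ and $|\bar\psi_b|\le C\Lambda E$.

To obtain a bound for every neuron, note that a product of $\nu$ averaging operators maps any vector $y$ to one whose entries are at most $3\|y\|$ in size. Indeed, put $y^{(0)}=y$ and $y^{(k+1)}=\mathsf Ay^{(k)}-\bar y^{(k)}$, using the operators in turn. Averaging preserves constants, so the product applied to $y$ equals $\sum_{k<\nu}\bar y^{(k)}+y^{(\nu)}$. Here $\|y^{(k)}\|\le K^{-\gamma k}\|y\|$, and every entry of $y^{(\nu)}$ is at most $K^{q/2-\gamma\nu}\|y\|\le\|y\|$ in size.

Equation (19) implies

$$
|d_j(t)|\le C\Lambda E+\Lambda\sum_b\int_0^te^{-(t-u)/\tau_b}(\mathsf A_{ab}|d(u)|)_j\frac{du}{\tau_b}.
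$$

Iterating this $\nu$ times gives $|d_j|\le C\Lambda^\nu(E+d_*)\le CK^{-7/20}$. The network has thus been reduced to $p$ rate equations:

$$
s_j=\hat s+O(K^{-7/20}),\qquad
\tau_a\frac{d\hat s_a}{dt}=-\hat s_a+\Phi_a(\hat s)+O(K^{-7/20}). \tag{20}
$$

*Step 4: stability.* Let $y=\hat s-r^K$ and consider the ball $|y|\le\rho_1/L$, with $\rho_1\le1$. On this ball, Theorem 1 and Eq. (10) give

$$
\partial_b\log\Phi_a=L\,[W_{ab}/\chi_a+o(1)],\qquad \Phi_a=r_a+O(\rho_1)+o(1).
$$

Equation (20) therefore takes the form

$$
\frac{dy}{dt}=L\,[B+B_1(t)]\,y+O(K^{-7/20}),\qquad |B_1|\le C\rho_1+o(1).
$$

Choose an inner product in which $B$ is strictly dissipative, and then choose $\rho_1$ small. As long as $y$ stays in the ball,

$$
|y(t)|\le C|y(0)|e^{-cLt}+CK^{-7/20}.
$$

If $\rho$ is small enough, $y$ never reaches the boundary of the ball. Every $s_j$ then remains within $O(1/L)$ of $r^K$, up to and including time $\sigma$. This rules out the first way of stopping. Hence $\sigma=T$, and part (i) follows. ∎

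For a single inhibitory population, $\Phi_1$ is decreasing on $\Omega$. Equation (20) then gives $|y(t)|\le|y(0)|e^{-t/\tau_1}+CK^{-7/20}$ for every $x$ in the middle half of $\Omega$. In that case the basin of attraction does not shrink with $K$.

### Spike statistics

Fix $t_*>0$. By part (i) there is a $c_0\in(0,1/3)$ such that, with probability tending to one, $|s_j-r^K|$ is at most $C/L$ on $[0,T]$ and at most $K^{-c_0}$ on $[t_*,T]$. At the first failure of these bounds, or at time $T$, replace the input to the selected neurons by independent Poisson processes with presynaptic rates $r^K$. This does not affect limits in distribution on bounded time intervals.

Apply the Lemma again, on a smaller neighbourhood of $r$, with an exponent $\eta'\in(0,c_0/2)$. For any bounded stopping time $t'$, part (a) gives

$$
\mathbb E\left[U(z_j(t'+u))\mid\mathcal F_{t'}\right]\le e^{-cKu}U(z_j(t'))+CK^{\eta'-1}. \tag{21}
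$$

In particular, $\mathbb EU\le CK^{\eta'-1}$ at all fixed times.

Consider an interval $(t,t+\ell]$ with $t\ge t_*$ and $\ell\le1$, and let $I=K\int_t^{t+\ell}U\,du$. By Eq. (21), the conditional mean of the remaining part of this integral is always at most $CK^{\eta'}$. So $\mathbb EI\le CK^{\eta'}$ and $\mathbb EI^2\le CK^{2\eta'}$.

Let $n_j$ be the number of spikes of neuron $j$, in population $a$, during the interval. Equation (14), with $R$ frozen at the value given by $r^K$, yields

$$
n_j=r^K_a\ell+\mu_j+\xi_j .
$$

Here $\mu_j$ is a martingale increment, and $|\xi_j|\le C[U(z_j(t))+U(z_j(t+\ell))+K^{-c_0}I]$. Consequently

$$
\mathbb E\mu_j^2\le CK^{\eta'},\qquad\mathbb E\xi_j^2\le CK^{2\eta'-2c_0}.
$$

Three conclusions follow.

- $\mathbb E[n_j\mid\mathcal F_t]\to r_a\ell$ in mean.
- For $j\ne l$, the martingales have no common jumps and are orthogonal. The cross terms $\mathbb E|\mu_j\xi_l|$ are at most $CK^{3\eta'/2-c_0}$, which tends to zero. So $\mathbb En_jn_l\le C\ell^2+o(1)$.
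- Just after a spike, $U\le CK^{\eta'-1}$. By Eqs. (14) and (21), the conditional mean number of further spikes within time $\ell$ is then at most $r_a\ell+o(1)$, uniformly. So $\mathbb En_j(n_j-1)\le C\ell^2+o(1)$.

For constants $w_j\ge0$, these estimates give

$$
\mathbb E\Big[e^{-\sum_jw_jn_j}\,\Big|\,\mathcal F_t\Big]=1-\ell\sum_jr_{a(j)}(1-e^{-w_j})+\text{error},
$$

where the mean absolute error is at most $C\ell^2+o(1)$.

Now let $w_j(t)\ge0$ be step functions with bounded support in $(t_*,\infty)$. Apply the last formula successively on a partition that refines their steps. Let $K\to\infty$, and then let the mesh tend to zero. The joint Laplace functional converges to

$$
\exp\Big(-\sum_jr_{a(j)}\int(1-e^{-w_j(t)})\,dt\Big).
$$

Since $t_*$ was arbitrary, this proves part (ii). ∎

### Voltage statistics

Keep the same modified process, with $t_*<t$. By the explicit form (A1) of $U$, the bound $\mathbb EU\le CK^{\eta'-1}$ says that $\mathbb Ee^{\theta\min(z_j,z_1)}\le C$. The variables $z_j(t-u/K)$ are therefore tight, uniformly in $u$.

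Fix $u$ and consider the interval $(t-u/K,t]$. By thinning, the arrivals can be coupled to independent Poisson processes of rates $Kc_{ab}r_b$, with an expected number of discrepancies that tends to zero. The number of pulses is tight, so the intrinsic current moves each voltage by $o(1)$ in probability.

The maps (1) are affine, with slopes in $(0,1]$. Hence

$$
v_j(t)=\Gamma_j\,v_j(t-u/K)+Z_j+o(1)
$$

in probability, where the pairs $(\Gamma_j,Z_j)$ are independent across neurons. Let $K\to\infty$ and then $u\to\infty$. The products of slopes $\Gamma_j$ decay exponentially and the offsets of the maps have finite means. So $Z_j$ converges in distribution to the unique stationary law of the jump process. That law is not a point mass, because no voltage is fixed by both maps in Eq. (1). This proves part (iii). ∎

*An explicit case.* Take example (a), with exponential amplitudes of common mean $\bar A<\delta_{\rm T}$. The limiting voltage has the transform

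$$
Q(k)=\mathbb Ee^{-k(v-\epsilon_{\rm i})}=\frac{1+\bar Ak}{(1+\delta_{\rm T}k)^{1+\beta}},\qquad\beta=\beta_{\rm i}\left(1-\frac{\bar A}{\delta_{\rm T}}\right).
$$

To check this, note that $\mathbb EQ(ke^{-h})=(1+\delta_{\rm T}k)^{-\beta}$. By Eq. (11), the stationarity condition

$$
\frac{R_{\rm e}\,Q(k)}{1+\bar Ak}+R_{\rm i}\,\mathbb EQ(ke^{-h})=(R_{\rm e}+R_{\rm i})\,Q(k)
$$

is then satisfied. The law of $v-\epsilon_{\rm i}$ is a mixture of two gamma distributions, and their common scale is the spike sharpness $\delta_{\rm T}$.

## VI. Discussion

It was shown that a recurrent network with conductance-based inhibition can fire asynchronously at finite rates as $K\to\infty$, with no reduction of its synaptic amplitudes. The state shares the linear rate equations of the classical theory [2] and the rare-event firing of the logarithmic theory [4]. Its voltage fluctuations remain of order one with independent external input, so in this model the correlated drive of references [5,6] is not needed to sustain them.

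Each ingredient of reference [12] has a distinct role. Finite amplitudes give the voltage an exponential tail. The inhibitory reversal potential confines the voltage from below and makes inhibition effective at high voltages. The exponential onset turns the tail into a power of $K$ that feedback can tune to zero. By Theorem 2, neither a quadratic nor a super-exponential onset can replace it. The theory also makes a prediction: the depolarised tail of the voltage distribution should decay on the scale of the spike sharpness, which can be measured separately [8].

The results are asymptotic, and no rate of convergence for $r^K\to r$ has been proved. The large parameter is $\log K$, so corrections at cortical values of $K$ may be substantial. In particular, the size of the inhibitory conductance drops out of Eq. (9) only once one pulse near the effective threshold lowers $z$ by several times $\Delta$. The EIF model with a fixed finite $\epsilon_{\rm e}$ formally has $\Delta=\epsilon_{\rm e}$, but only at values of $K$ beyond $e^{(\epsilon_{\rm e}-v_{\rm T})/\delta_{\rm T}}$; example (b) describes the regime below this.

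The stability result is local, and its proof uses both the independence of the latencies and the equality of in-degrees. Fixed delays, filtered conductances, amplitudes frozen at each synapse and heavy-tailed amplitudes are not covered. Short-term plasticity, raised in reference [12], would make the weights $W_{ab}$ depend on the rates and is a natural next case.

## APPENDIX A: SINGLE-NEURON ESTIMATES

The Lemma and the gradient statement of Theorem 1 are proved here. The use of a drift inequality to bound hitting times and solutions of Poisson's equation follows a standard method [14]. What is needed in addition is uniformity in $K$.

### The function $U$

Put $z_1=\Delta'L$, $z_2=2\Delta L$ and $w=K\mathcal T(z_2)$. By Eq. (3), $w\to0$. Define

$$
V(z)=e^{\theta\min(z,z_1)}\left[1-w+K\mathcal T(\max(z,z_2))\right],\qquad U=e^{-\theta z_1}V=K^{\eta-1}V. \tag{A1}
$$

The bracket lies in $[1-w,1]$ and equals one for $z\le z_2$. All the claims of part (a) follow at once, except for the drift inequality

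$$
\mathcal L_RV\le-cV+C. \tag{A2}
$$

This is checked in three regions, with derivatives taken along the flow.

*Region $z<z_1$.* Here $V=e^{\theta z}$, and $V\le e^{\theta z}$ everywhere. So Eq. (6) applies.

*Region $z_1\le z<z_2$.* Here $V$ takes its maximum value and is constant along the flow. An inhibitory pulse has $e^{-h}\le\Delta'/(4\Delta)$ with a fixed positive probability. By Eq. (2), such a pulse lands below $z_1/2$ and at least halves $V$.

*Region $z\ge z_2$.* Since $\mathcal T'=-1/F$, the flow contributes $-e^{\theta z_1}$. The pulses contribute at most $Cwe^{\theta z_1}$.

### Regeneration

Let $S$ be the first time at which either a spike occurs or an inhibitory pulse carries $z$ from $[z_0,\infty)$ to below $z_0$. It is claimed that

$$
\mathbb P_z(S>t)\le CV(z)e^{-ct}. \tag{A3}
$$

By Eq. (A2), there are constants $t_0\ge1$ and $C_1$ with $\mathbb E_zV(z(t_0))\le V(z)/4+C_1$. The set $\{V\le4C_1\}$ is bounded uniformly in $K$.

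On this set $\mathbb P_z(S\le1)\ge p_0$ for some fixed $p_0>0$. To see this, prescribe a fixed number of excitatory pulses with amplitudes in a compact subset of $(0,\infty)$, enough to carry $z$ above $z_0+1$. Follow them by one inhibitory pulse large enough to return $z$ below $z_0$. The flow contributes only $o(1)$ during this time.

Put $\tilde V=V+C_2$, where $C_2=2C_1/p_0$. Then

$$
\mathbb E_z[\tilde V(z(t_0));\,S>t_0]\le
\begin{cases}V/4+(1-p_0/2)C_2&\text{if }V\le4C_1,\\ V/2+C_2&\text{if }V>4C_1.\end{cases}
$$

In both cases the right side is at most $(1-c)\tilde V(z)$. Iteration gives Eq. (A3), since $V$ is bounded below.

Let $m(z)=\mathbb E_zS$, and let $u(z)$ be the probability that $S$ is a spike time. A spike requires $z$ first to reach $z_1$. Equation (A3), together with Dynkin's formula for $V$ up to time $\min(S,T_1)$, therefore gives

$$
m\le CV,\qquad u\le2e^{-\theta z_1}(V+Cm)\le CU. \tag{A4}
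$$

An inhibitory pulse lowers $\log(v-\epsilon_{\rm i})$ by an exponential variable. The position just after a downward crossing of $z_0$ thus has a law that depends neither on the past nor on $R$. Averages over this law are marked by the subscript 0, and values at reset by the subscript re.

Let $H(z)$ be the mean time to the next spike. For each $K$ it is bounded, by Section III. The strong Markov property gives

$$
H(z)=m(z)+(1-u(z))H_0,\qquad H_0=\frac{m_0}{u_0}, \tag{A5}
$$

and so

$$
\Phi=\frac K{H_{\rm re}}=\frac{Ku_0}{u_0m_{\rm re}+(1-u_{\rm re})m_0}. \tag{A6}
$$

By Eq. (A4), $u_0$ and $u_{\rm re}$ tend to zero, while $m_0$ and $m_{\rm re}$ are bounded. Also $m_0\ge c$, because $S\ge1$ if no pulse arrives in the first unit of time. The last denominator in Eq. (A6) therefore lies between two positive constants.

### Convergence of the gradient

Let $n_b$ be the number of pulses of type $b$ up to time $S$, and let $n=\sum_bn_b$. For a start at or below $z_0$, Eq. (A3) and a Poisson tail bound give

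$$
\mathbb P(n+S>t)\le Ce^{-ct}. \tag{A7}
$$

The likelihood ratio of rates $R'$ to rates $R$, up to time $S$, is

$$
\Theta=\prod_b(R'_b/R_b)^{n_b}e^{-(R_b'-R_b)S}.
$$

By Eq. (A7), expectations involving $\Theta$ may be differentiated at $R'=R$. The quantities $u_0,u_{\rm re},m_0,m_{\rm re}$ are therefore smooth, with gradients bounded uniformly in $K$. It follows from Eq. (A6) that $\nabla\log\Phi=\nabla\log u_0+O(1)$. By Eq. (5), the function $J_K=L^{-1}\log u_0$ converges to $-\Delta\kappa$, uniformly on compact sets.

Let $\mathbb E^*$ denote expectation for a start from the regeneration law, conditional on a spike at time $S$. Then

$$
\partial_b\log u_0=\mathbb E^*[n_b/R_b-S].
$$

Since $u_0\ge K^{-C}$, Eq. (A7) gives $\mathbb E^*[n+S]\le CL$.

Jensen's inequality gives $\log[u_0(R')/u_0(R)]\ge\mathbb E^*\log\Theta$. Expanding $\log(R_b'/R_b)$ to second order yields, for $R'$ near $R$,

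$$
J_K(R')\ge J_K(R)+\nabla J_K(R)\cdot(R'-R)-C|R'-R|^2 .
$$

Displace one coordinate by $\pm\ell$. This places $\partial_bJ_K$ between the backward and forward difference quotients, up to an error $C\ell$. Letting $K\to\infty$ and then $\ell\to0$ shows that $\nabla J_K\to-\Delta\nabla\kappa$ uniformly. This completes the proof of Theorem 1. ∎

### The function $D_R$

Set $D_R=1-H/H_{\rm re}$. By Eq. (A5),

$$
D_R=\frac{m_{\rm re}-m+(u-u_{\rm re})H_0}{H_{\rm re}} .
$$

Since $H_{\rm re}\ge H_0/2\ge ce^{\theta z_1}$, Eq. (A4) gives $|D_R|\le CU$.

Let $z_t$ be the pulse-free trajectory from $z$, and let $t^*\le\infty$ be its spike time. Conditioning on the first pulse gives

$$
H(z)=\int_0^{t^*}e^{-t\sum_bR_b}\Big[1+\sum_bR_b\,P_bH(z_t)\Big]dt .
$$

So $H$ is absolutely continuous along the flow, satisfies $\mathcal L_RH=-1$, and tends to zero as a spike is approached. Hence $\mathcal L_RD_R=\Phi/K$.

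At a spike $D_R$ falls from one to zero, so $N+D_R$ does not jump. Compensating its jumps at the pulse arrivals, and returning to physical time, gives Eq. (14). These jumps are bounded because $|D_R|\le C$. Their mean square is at most $C(P_bU+U)\le CU$, which gives the bound on $\langle M\rangle$. This completes the proof of the Lemma. ∎

## APPENDIX B: RANDOM WIRING

Let the population sizes $\mathcal N_a$ be within constant factors of each other, and let the $G_{jb}$ be independent uniform subsets of size $K_{ab}$. The rows $y_j$ of the matrix $x\mapsto\mathsf A_{ab}x-\bar x$ are independent, with Euclidean norm $|y_j|^2\le1/K_{ab}$. By symmetry, $\mathbb E\,y_jy_j^{\sf T}$ is $|y_j|^2/(\mathcal N_b-1)$ times the projection orthogonal to the constants. The sum of these expectations therefore has norm $\mu\le C/K$.

The matrix Chernoff bound [15] concerns a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\ell$, whose expectation has norm $\mu$. It states that the norm of the sum exceeds $t\ge e\mu$ with probability at most $d(e\mu/t)^{t/\ell}$.

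Take $\ell=1/K_{ab}$, $t=L^2/K$ and $d\le K^q$. The probability then tends to zero, so Eq. (13) holds for any fixed $\gamma<1/2$ with probability tending to one.

## References

[1] M. N. Shadlen and W. T. Newsome, Curr. Opin. Neurobiol. **4**, 569 (1994).

[2] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996); Neural Comput. **10**, 1321 (1998).

[3] A. Destexhe, M. Rudolph and D. Paré, Nat. Rev. Neurosci. **4**, 739 (2003).

[4] A. Sanzeni, M. H. Histed and N. Brunel, Phys. Rev. X **12**, 011044 (2022).

[5] L. A. Becker, B. Li, N. J. Priebe, E. Seidemann and T. Taillefumier, Phys. Rev. X **14**, 011021 (2024).

[6] V. Zhu, G. K. Ocker and R. Rosenbaum, arXiv:2605.12404 (2026).

[7] N. Fourcaud-Trocmé, D. Hansel, C. van Vreeswijk and N. Brunel, J. Neurosci. **23**, 11628 (2003).

[8] L. Badel, S. Lefort, R. Brette, C. C. H. Petersen, W. Gerstner and M. J. E. Richardson, J. Neurophysiol. **99**, 656 (2008).

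[9] J. Platkiewicz and R. Brette, PLoS Comput. Biol. **6**, e1000850 (2010).

[10] M. J. E. Richardson and R. Swarbrick, Phys. Rev. Lett. **105**, 178102 (2010).

[11] M. J. E. Richardson, Phys. Rev. E **98**, 042405 (2018).

[12] M. J. E. Richardson, Phys. Rev. E **109**, 024407 (2024); arXiv:2403.07670.

[13] D. A. Freedman, Ann. Probab. **3**, 100 (1975); S. van de Geer, Ann. Statist. **23**, 1779 (1995).

[14] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability* (Springer, 1993); P. W. Glynn and S. P. Meyn, Ann. Probab. **24**, 916 (1996).

[15] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).
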